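# The Optimal Rate of Online Laplacian Representation Learning from Exact Gradients under Ratio-Bounded Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

The Laplacian representation of a Markov decision process moves whenever the policy is updated. The existing guarantee for learning it online with the Asymmetric Graph Drawing Objective (AGDO) bounds the squared gradient by a quantity linear in the policy drift $\delta$. We ask how much better any learner can do with one exact AGDO gradient per update. We fix the number of features, fix the policy sequence in advance, and measure the squared eigenvector residual in the norm of the stationary distribution. If the drift is bounded only in total variation, a short example forces an error of order $\delta$. Our main results concern updates that change action probabilities and stationary probabilities by factors within $e^{\pm\delta}$. When the stationary probabilities are at least polynomial in $\delta$, the optimal worst-case error on at most $n$ states is
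$$\delta^{2+o(1)}\min\{n,1/\delta\}^{1/3},$$
which is $\delta^{5/3+o(1)}$ for large state spaces. The lower bound holds for all adaptive randomized learners, with any memory and any length of history. The matching learner covers non-reversible chains and needs no eigengap, but it stores $n\times n$ matrices.

## 1 Introduction

The Laplacian representation describes a state through the first $d$ eigenvectors of the Laplacian of the chain induced by a policy (Wu et al., 2018). Learning it while the policy improves can help exploration (Klissarov & Machado, 2023), but the learner then has a moving target.

Anonymous (n.d.) introduced AGDO for this setting. Their algorithm takes one projected step along the exact gradient after each policy update. Their Theorem 2 bounds the average squared gradient over $T$ steps by $O(f(T)/T)$, where $f(T)$ is the total policy drift and the constant depends on the environment. A drift of $\delta$ per step thus gives a bound linear in $\delta$. On a fixed state space one may hope for $\delta^2$, since a learner has time to read the whole Laplacian when $\delta$ is very small. Laplacian representations, however, are intended for state spaces too large to read.

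We determine how far the linear rate can be improved. Our error is the squared eigenvector residual, a normalized form of the squared gradient that does not vanish at saddle points. The number of features is a constant, gradients are exact, and the policy sequence is fixed in advance.

- Under the total variation drift assumption of Anonymous (n.d.), every learner can be forced to an error $\Omega(\delta)$ on $O(1/\delta)$ states (Proposition 1).
- Suppose that action probabilities and stationary probabilities change by factors within $e^{\pm\delta}$. Every learner can still be forced to an error $\Omega(\delta^2n^{1/3}/\log n)$ on $n\le1/\delta$ states (Theorem 1).
- Under the same ratio bounds, one learner attains $\delta^2\min\{n,1/\delta\}^{1/3}$ on every environment after $O(1/\delta)$ steps. It loses a factor $\delta^{-o(1)}$, provided that stationary probabilities are at least polynomial in $\delta$ (Theorem 2).

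The exponent has a simple explanation. In a large environment, the learner can keep a model of the whole Laplacian with spectral error about $\sqrt\delta$. Using the model as a preconditioner, it reduces the residual to $\sqrt\delta/N^2$ with $N$ more gradients. Meanwhile the Laplacian moves by $\delta N$. The two terms balance at $N=\delta^{-1/6}$, where the squared residual is $\delta^{5/3}$. The lower bound shows that no other use of past gradients does better.

## 2 Literature Review

**Laplacian Representation Learning.** Wu et al. (2018) learn the representation by minimizing a graph drawing objective. Wang et al. (2021) and Gomez et al. (2023) modify the objective to recover ordered eigenvectors for a fixed policy. The closest work to ours is Anonymous (n.d.), whose setting we adopt. It contains no lower bound, and we do not use its convergence theorem.

**Query Lower Bounds.** Simchowitz et al. (2018), Braverman et al. (2020) and Dereziński et al. (2026) prove matrix-vector lower bounds for eigenvalue problems and linear systems. From Braverman et al. we take the idea that the unqueried part of a Wishart matrix is again Wishart. These results concern an algorithm that meets its matrix for the first time. Our learner may already have made order $n$ queries, and we must show that it needs order $n^{1/6}$ more. Our matrices must also be stochastic and vary slowly in every entry.

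**Drifting Matrices.** Bienstock et al. (2022) obtain minimax rates for principal component analysis with a drifting covariance, where sampling noise is the obstacle. Dharangutte & Musco (2021) and Woodruff et al. (2022) track the trace of a drifting matrix from exact products, the latter using several time scales.

**Exploiting Structure.** Needell et al. (2022) improve on the usual Krylov bound for a fixed matrix of bounded Schatten norm. Transition matrices have no such bound that is independent of $n$. Jambulapati et al. (2023) learn structured preconditioners for a fixed matrix from products. Our learner draws on weak regularity (Frieze & Kannan, 1999), the selection of submatrices of small norm (see Tropp, 2009), the $p$-norm perceptron (Grove et al., 2001), shift-and-invert (Garber & Hazan, 2015) and the heavy-ball method (Polyak, 1964). The new step is to keep the model accurate at all times, although learning it takes much longer than it stays valid.

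## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms. The Frobenius, nuclear and Schatten norms of a matrix are $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_p$, and $\langle X,Y\rangle=\operatorname{tr}X^\top Y$. The number of features $d\ge2$ and the barrier coefficient $b>0$ are fixed. Constants may depend on them, and $\delta$ is below a small constant.

**Laplacian Representation.** Consider a Markov decision process (MDP) with $n\ge d$ states. The policy $\pi_t$ induces a transition matrix $P_t$ with stationary distribution $\rho_t$. Put
$$D_t=\operatorname{diag}(\rho_t),\qquad F_t=\tfrac12(D_tP_t+P_t^\top D_t),\qquad L_t=I-D_t^{-1}F_t .$$
The Laplacian $L_t$ is self-adjoint for $\langle u,v\rangle_{\mathcal H_t}=u^\top D_tv$. Its eigenvalues are $0=\lambda_1^{(t)}\le\lambda_2^{(t)}\le\cdots$. Its second eigenvector $e_2^{(t)}$ is the Fiedler vector.

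**Learning the Laplacian Representation.** The AGDO gradient at $u=(u_1,\dots,u_d)$ has components
$$g_i^{(t)}(u)=2D_t\Big(L_tu_i+b\sum_{j<i}\langle u_i,u_j\rangle_{\mathcal H_t}u_j+b\big(\|u_i\|_{\mathcal H_t}^2-1\big)u_i\Big).\tag{1}$$

## 4 Limits of Online Learning of the Laplacian Representation

We define the class of learners, then present the lower bounds and the matching upper bound. All proofs are in Appendix A.

### 4.1 Problem Definition

At step $t$, a *gradient learner* outputs $u^{(t)}$ and then evaluates $g^{(t)}$ at one point of its choice. It knows $n$ and the parameters $\delta,\rho_{\min}$ below. Its memory, computation and randomness are unrestricted. The policy sequence does not depend on its randomness. Online AGDO is a gradient learner, with or without momentum or adaptive step sizes.

The error of an output is
$$\mathcal E_t(u)=\sum_{i=1}^d\big\|(L_t-\lambda_i^{(t)})u_i\big\|_{\mathcal H_t}^2+\sum_{i,j=1}^d\big(\langle u_i,u_j\rangle_{\mathcal H_t}-\mathbb 1_{i=j}\big)^2 .$$
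To relate this to (1), let $u$ be orthonormal and $b>2$. Rescale $u$ to the equilibrium lengths of AGDO by $\bar u_i=(1-\lambda_i^{(t)}/b)^{1/2}u_i$. Then $g_i^{(t)}(\bar u)=2D_t(L_t-\lambda_i^{(t)})\bar u_i$. So, up to constants, $\mathcal E_t(u)$ is the squared $\mathcal H_t$-norm of the $\mathcal H_t$-gradient $D_t^{-1}g^{(t)}(\bar u)$.

We do not use the Euclidean quantity $\|g^{(t)}\|^2$ to compare learners, because it vanishes at $u=0$ and carries an extra factor $1/n$ when $\rho_t$ is uniform.

The error also controls cosine similarity. Let $\varphi_t$ be the angle in $\mathcal H_t$ between $u_2^{(t)}$ and $e_2^{(t)}$, with $\varphi_t=\pi/2$ if $u_2^{(t)}=0$. If $\lambda_2^{(t)}$ is at distance at least $\gamma\le1$ from all other eigenvalues, then
$$\mathcal E_t(u^{(t)})\ge\gamma^2\|u_2^{(t)}\|_{\mathcal H_t}^2\sin^2\varphi_t+\big(\|u_2^{(t)}\|_{\mathcal H_t}^2-1\big)^2\ge\tfrac14\gamma^2\sin^2\varphi_t .\tag{2}$$

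**Assumption 1.** *Every $P_t$ is ergodic, and $\rho_t(s)\ge\rho_{\min}>0$ for all $s,t$.*

**Assumption 2.** *For all $s,t$, we have $\sum_a|\pi_{t+1}(a|s)-\pi_t(a|s)|\le\delta$.*

**Assumption 3.** *For all $s,a,t$, we have $e^{-\delta}\pi_t(a|s)\le\pi_{t+1}(a|s)\le e^{\delta}\pi_t(a|s)$ and $e^{-\delta}\rho_t(s)\le\rho_{t+1}(s)\le e^\delta\rho_t(s)$.*

Assumptions 1 and 2 are those of Anonymous (n.d.), with the drift spread evenly over the horizon, so that $\delta=f(T)/T$. Assumption 3 implies Assumption 2, because $|x-y|\le\tanh(\delta/2)(x+y)$ when $x/y\in[e^{-\delta},e^\delta]$. Its first part is the constraint that clipping in proximal policy optimization encourages (Schulman et al., 2017). Its second part replaces the condition number of the chain that appears in their analysis.

### 4.2 Lower Bounds

Under Assumption 2 alone, no guarantee that is uniform in $n$ can be better than linear in $\delta$. Many states can each redirect a little probability to one state, which moves the Laplacian by order $\sqrt\delta$ in a single step.

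**Proposition 1.** *There are an MDP with at most $3/\delta$ states and a random policy sequence satisfying Assumptions 1 and 2, with $\rho_t$ uniform, such that every gradient learner has $\mathbb E\,\mathcal E_t(u^{(t)})\ge\delta/400$ for all $t$.*

Under Assumption 3, the Laplacian moves by only $O(\delta)$ per step. A lower bound above $\delta^2$ must therefore show that the learner lags many steps behind. We use linear systems that remain hard after almost any amount of preparation. Let $\mathcal W_k(\nu)$ be the law of $X^\top X$ for a standard Gaussian $\nu\times k$ matrix $X$.

**Lemma 1.** *Fix $m\ge1$. Let $N=\lceil k^{1/6}\rceil$, $r=\lfloor k/N\rfloor$, $\nu=k+r$ and $1\le j\le r$. Draw $M\sim\mathcal W_k(\nu)$ and, given $M$, independent vectors $z_1,\dots,z_j\sim\mathcal N(0,M^{-1})$. An algorithm makes at most $k/2$ adaptive products with $M$ and is shown $z_1,\dots,z_j$ in turn. At most $2mN$ of the products come after $z_j$ is shown. Then its output $\hat x$ satisfies*
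$$\|\hat x-M^{-1}z_j\|\ge cN^{5/2}/k$$
*with probability $1-o(1)$ as $k\to\infty$, uniformly in $j$ and the algorithm. Here $c>0$ depends only on $m$.*

We embed these systems in a transition matrix whose Fiedler vector encodes $M^{-1}z_j$. The drift budget allows a new $z_j$ every $\Theta(n^{1/6})$ steps and a new $M$ every $\Theta(n)$ steps.

**Theorem 1.** *There are constants $c,n_0>0$ with the following property. For every even $n$ with $n_0\le n\le1/\delta$, there are an MDP with $n$ states and a random policy sequence such that:*

*(a) Assumptions 1–3 hold surely. Each $P_t$ is symmetric, with entries in $[\frac1{2n},\frac3{2n}]$.*

*(b) At all times, $\lambda_2^{(t)}$ is at distance at least $\gamma=c\,\delta n^{1/6}/\sqrt{\log n}$ from the other eigenvalues.*

*(c) For every gradient learner and every interval $\mathcal I$ of at least $n$ steps,*
$$\frac1{|\mathcal I|}\sum_{t\in\mathcal I}\mathbb E\sin^2\varphi_t\ge c,\qquad\frac1{|\mathcal I|}\sum_{t\in\mathcal I}\mathbb E\,\mathcal E_t(u^{(t)})=\Omega\Big(\frac{\delta^2n^{1/3}}{\log n}\Big).$$

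*The same holds, with other constants, for any fixed number of products with $L_t$ per step.*

These chains mix in constant time and have a uniform stationary distribution. The obstacle is therefore unrelated to poor mixing or rarely visited states. By averaging, each learner also has a single policy sequence on which it incurs this error over $\mathcal I$.

### 4.3 A Matching Upper Bound

Assumptions 1 and 3 hold throughout this subsection. Put $\ell=\log(1/(\delta\rho_{\min}))$ and $n_\delta=\min\{n,1/\delta\}$. The notation $\tilde O$ hides fixed powers of $\ell$, and $\Lambda$ denotes a factor $\ell^{O(\log\log(1/\delta))}$. "With high probability" (w.h.p.) means with probability at least $1-e^{-C\ell}$, for a constant $C$ as large as we wish.

Evaluating (1) with $u_1=\frac12\mathbf 1$ gives $g_1=-\frac{3b}4\rho_t$. Then $g_2$ determines $L_tu_2$, and hence $F_tu_2$. So at each step $t\ge2$ the learner obtains $\rho_t$ and one product with the symmetric nonnegative matrix
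$$A_t=D_{t-1}^{-1/2}F_tD_{t-1}^{-1/2}.$$
With $w=\sqrt{\rho_{t-1}}$, define the norm
$$[Z]_t=\max_i\ \frac1{w_i}\max\Big\{\sum_j|Z_{ij}|w_j,\ \sum_j|Z_{ji}|w_j\Big\}.$$
The Schur test gives $\|Z\|\le[Z]_t$. We have $A_tw\le e^\delta w$, and each entry of $A_t$ changes by a factor within $e^{\pm3\delta}$ per step. Hence, for $|s-t|\le2/\delta$,
$$[A_t]_t\le2,\qquad[Z]_s\le e^2[Z]_t,\qquad[A_s-A_t]_t=O(\delta|s-t|).\tag{3}$$

Call $B$ an *$(a,\varepsilon)$-model at time $t$* if $A_t-B=Z+\Delta$ with $[Z]_t\le a$ and $\|\Delta\|\le\varepsilon$. The learner need not know $Z$ or $\Delta$. Drift adds only to $Z$, and this part can be learned.

**Lemma 2.** *There is a constant $C_1$ such that the following holds. Let $0<\theta\le\frac12$, $0<\varepsilon\le a\le2$ and $\theta^2\varepsilon^2\ge\ell^{C_1}\delta a$. Suppose that the learner has an $(a,\varepsilon)$-model at time $t$ and may use one product in every $O(\ell)$ steps. Then within $\theta a/\delta$ steps it finds a matrix that is w.h.p. a $(2\theta a,\tilde O(\varepsilon))$-model at time $t$.*

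A smaller $Z$ takes less time to reduce. We therefore run several copies of this procedure at once, each correcting the drift that the slower one before it has missed.

**Lemma 3.** *Using every other step, a gradient learner can maintain a symmetric matrix $B_t$ such that $\|A_t-B_t\|\le\Lambda\delta\sqrt{n_\delta}$ w.h.p. for each $t\ge C/\delta$, where $C$ is a constant.*

**Theorem 2.** *There are a constant $C$ and a gradient learner such that, for every MDP, every policy sequence satisfying Assumptions 1 and 3, and every $t\ge C/\delta$,*
$$\mathbb E\,\mathcal E_t(u^{(t)})\le\Lambda\,\delta^2\min\{n,1/\delta\}^{1/3}.$$

If $\rho_{\min}$ is polynomial in $\delta$, then $\Lambda=\delta^{-o(1)}$. Theorems 1 and 2 and inequality (2) now give the following.

**Corollary 1.** *Consider MDPs with at most $n$ states, where $n>n_0+1$, and policy sequences satisfying Assumptions 1 and 3 with $\rho_{\min}=\delta^{C}$ for a fixed $C\ge1$. As $\delta\to0$, the optimal worst-case long-run average of $\mathbb E\,\mathcal E_t$ over gradient learners is $\delta^{2+o(1)}\min\{n,1/\delta\}^{1/3}$.*

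*For $n\ge1/\delta$ and fixed $\eta>0$, suppose that $\lambda_2^{(t)}$ is promised to stay at distance at least $\gamma$ from the other eigenvalues. Then the long-run average of $\mathbb E\sin^2\varphi_t$ can be guaranteed to tend to zero if $\gamma\ge\delta^{5/6-\eta}$, and cannot if $\gamma\le\delta^{5/6+\eta}$.*

## 5 Conclusion

How far the linear rate can be improved depends on how policy updates are constrained. A total variation bound allows no improvement that is uniform over state spaces. Ratio bounds on the policy and its stationary distribution allow the exponent $5/3$, when $\rho_{\min}$ is polynomial in $\delta$, and no larger exponent. Equivalently, the fastest drift under which a Fiedler vector with gap $\gamma$ can always be followed is $\gamma^{6/5+o(1)}$.

Our learner is designed to show that the lower bound is tight, and it relies on exact gradients and $n\times n$ matrices. We leave open the optimal rate with memory linear in $n$ or with sampled gradients. We also prove no upper bound under Assumption 2 alone.

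## References

Anonymous. Online Laplacian-based representation learning in reinforcement learning. Manuscript under double-blind review, n.d.

D. Bienstock, M. Jeong, A. Shukla, and S.-Y. Yun. Robust streaming PCA. *NeurIPS*, 2022.

M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

M. Dereziński, E. Epperly, and R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

P. Dharangutte and C. Musco. Dynamic trace estimation. *NeurIPS*, 2021.

A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

D. Garber and E. Hazan. Fast and simple PCA via convex optimization. arXiv:1509.05647, 2015.

D. Gomez, M. Bowling, and M. Machado. Proper Laplacian representation learning. arXiv:2310.10833, 2023.

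A. Grove, N. Littlestone, and D. Schuurmans. General convergence results for linear discriminant updates. *Machine Learning*, 2001.

A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian. Structured semidefinite programming for recovering structured preconditioners. *NeurIPS*, 2023.

M. Klissarov and M. Machado. Deep Laplacian-based options for temporally-extended exploration. *ICML*, 2023.

R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

D. Needell, W. Swartworth, and D. Woodruff. Testing positive semidefiniteness using linear measurements. arXiv:2204.03782, 2022.

B. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 1964.

J. Schulman, F. Wolski, P. Dhariwal, A. Radford, and O. Klimov. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.

M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

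J. Tropp. Column subset selection, matrix factorization, and eigenvalue optimization. *SODA*, 2009.

K. Wang, K. Zhou, Q. Zhang, J. Shao, B. Hooi, and J. Feng. Towards better Laplacian representation in reinforcement learning with generalized graph drawing. *ICML*, 2021.

D. Woodruff, F. Zhang, and Q. Zhang. Optimal query complexities for dynamic trace estimation. arXiv:2209.15219, 2022.

Y. Wu, G. Tucker, and O. Nachum. The Laplacian in RL: Learning representations with efficient approximations. arXiv:1810.04586, 2018.

## A Proofs

Both lower bounds use the MDP with $n$ actions in which action $a$ leads to state $a$. In this MDP, $\pi_t(a|s)=P_t(s,a)$.

### A.1 Proof of Proposition 1

Let $n$ be the least even integer with $n\ge2/\delta$. Let $f=(1,-1,0,\dots,0)^\top$ and $\sigma=(0,0,1,-1,\dots,1,-1)^\top$. For independent uniform signs $\zeta_t$, put
$$P_t=\frac{\mathbf 1\mathbf 1^\top}n+\frac{\zeta_t}{2n}\sigma f^\top .$$
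This matrix is positive and doubly stochastic. Each row moves by at most $2/n\le\delta$ in $\ell_1$ per step.

The Fiedler vector is proportional to $\sigma/\|\sigma\|+\zeta_tf/\|f\|$. Its eigenvalue is separated from the others by $\|\sigma\|\|f\|/(4n)\ge1/(4\sqrt n)$. The two possible Fiedler vectors are orthogonal, and $u^{(t)}$ is independent of $\zeta_t$. So $\mathbb E\sin^2\varphi_t\ge\frac12$, and (2) gives $\mathbb E\,\mathcal E_t\ge1/(128n)\ge\delta/400$. ∎

### A.2 Proof of Lemma 1

We use the following facts about $M\sim\mathcal W_k(\nu)$ with $\nu\ge k$. The first three are in Muirhead (1982, Section 3.2), and the last is in Davidson & Szarek (2001).

- **(W1)** The density of $M$ is proportional to $\det(M)^{(\nu-k-1)/2}e^{-\operatorname{tr}M/2}$. In particular, its law is orthogonally invariant.
- **(W2)** If the block $M_{11}$ is $q\times q$, its Schur complement has law $\mathcal W_{k-q}(\nu-q)$ and is independent of $(M_{11},M_{21})$. Given $M_{11}$, the rows of $M_{21}$ are independent $\mathcal N(0,M_{11})$ vectors.
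- **(W3)** For a fixed unit vector $x$, we have $1/(x^\top M^{-1}x)\sim\chi^2_{\nu-k+1}$.
- **(W4)** $\Pr[\sqrt{\lambda_{\min}(M)}\le\sqrt\nu-\sqrt k-x]\le e^{-x^2/2}$ for $x\ge0$.

Since $\sqrt\nu-\sqrt k\ge r/(3\sqrt k)$, (W4) shows that with probability $1-o(1)$,
$$\lambda_{\min}(M)\ge\mu:=k/(40N^2).\tag{4}$$

**The posterior.** Fix the randomness of the algorithm and discard linearly dependent queries. Suppose that $i$ vectors have been shown and that the $q$ queries so far are the columns of $V$. Put
$$\Psi=I+\sum_{l\le i}z_lz_l^\top,\qquad\tilde M=\Psi^{1/2}M\Psi^{1/2},\qquad\tilde V=\Psi^{-1/2}V.$$
Given the transcript, $M$ has density proportional to $\det(M)^{(\nu+i-k-1)/2}e^{-\operatorname{tr}(\Psi M)/2}$, conditioned on the value of $MV$. This follows by induction. A query is determined by the transcript, so its answer only adds a linear condition. Showing $z$ multiplies the density by the likelihood $\det(M)^{1/2}e^{-z^\top Mz/2}$.

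Thus $\tilde M$ is a $\mathcal W_k(\nu+i)$ matrix conditioned on $\tilde M\tilde V$. Let $M'$ be its Schur complement on $\tilde V^\perp$, and let $k'=k-q\ge k/2$. By (W2), given the transcript,
$$M'\sim\mathcal W_{k'}(k'+r+i).\tag{5}$$
Recall that $M'^{-1}$ is the compression of $\tilde M^{-1}$ to $\tilde V^\perp$.

Write $z=z_j$ and define
$$\Gamma=M^{-1}-V(V^\top MV)^{-1}V^\top,\qquad y=M\Gamma z.$$
The vector $y$ is the residual left after solving $Mx=z$ on the span of $V$. It is orthogonal to $V$, and it is determined by the transcript once $z$ is shown. The matrix $M^{1/2}\Gamma M^{1/2}$ is an orthogonal projector.

**Step 1: the residual is large when $z$ is shown.** Consider the moment just before, when $i=j-1$. The matrix $\Psi^{-1/2}\Gamma\Psi^{-1/2}$ is positive semidefinite, and its compression to $\tilde V^\perp$ is $M'^{-1}$. As $\Psi\succeq I$, we get $\operatorname{tr}\Gamma\ge\operatorname{tr}M'^{-1}$.

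By (5) and (W3), each diagonal entry of $M'^{-1}$ is distributed as $1/\chi^2_{r+j}$. With probability $1-o(1)$, all of them exceed $1/(3r)$. Then $\operatorname{tr}\Gamma\ge N/6$.

We can write $z=M^{-1/2}g$, with $g$ standard Gaussian and independent of $(M,V)$. Then
$$\langle z,y\rangle=g^\top(M^{1/2}\Gamma M^{1/2})M^{-1}g .$$
Given $(M,V)$, this has mean $\operatorname{tr}\Gamma$ and variance at most $2\|M^{-1}\|_F^2$. Under (4), the variance is $O(N^4/k)=o(1)$. Hence $\langle z,y\rangle\ge N/7$ with probability $1-o(1)$.

From now on $i=j$, so that $\Psi\succeq zz^\top$. The vector $\tilde y=\Psi^{1/2}y$ lies in $\tilde V^\perp$, and $\|\tilde y\|\ge\langle z,y\rangle\ge N/7$.

**Step 2: each later query removes little.** The vector $\tilde y$ is the residual left after solving $\tilde Mx=\Psi^{1/2}z$ on the span of $\tilde V$. A query adds one unit direction in $\tilde V^\perp$. Take it as the first basis vector and write $\tilde y=(y_1,y_2)$. One step of Gaussian elimination and (W2) give the new residual
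$$y_2-y_1M'_{21}/M'_{11}=y_2-y_1g/\sqrt{M'_{11}},\qquad g\sim\mathcal N(0,I_{k'-1}),\quad M'_{11}\sim\chi^2_{k'+r+j}.$$
Note that $(r+j)/k'=O(1/N)$ and $\sqrt{\log k/k}=o(1/N)$. So, with probability $1-O(1/k)$,
$$\|g\|^2/M'_{11}\ge1-O(1/N),\qquad|\langle y_2,g\rangle|/\sqrt{M'_{11}}\le\|y_2\|/N .$$
On this event, $\|\tilde y\|^2$ is multiplied by at least $1-O(1/N)$. After at most $2mN$ queries, we therefore have $\|\tilde y\|=\Omega(N)$ with probability $1-o(1)$.

**Step 3: a large residual hides the solution.** Condition on the final transcript. The difference $M^{-1}z-M^{-1}y$ is then fixed. Apply $\Psi^{-1/2}$ and project onto $\tilde V^\perp$. This map is a contraction, and it sends $M^{-1}y$ to $M'^{-1}\tilde y$. So $\|\hat x-M^{-1}z\|$ is at least the distance from $M'^{-1}\tilde y$ to a fixed vector.

Take $\tilde y/\|\tilde y\|$ as the first basis vector. The component of $M'^{-1}\tilde y$ orthogonal to it is
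$$-\|\tilde y\|\,(M'^{-1})_{11}\,(M'_{22})^{-1}M'_{21}.$$
By (W2) and (W3), $(M'^{-1})_{11}\sim1/\chi^2_{r+j+1}$ and $\|(M'_{22})^{-1}M'_{21}\|^2\sim\chi^2_{k'-1}/\chi^2_{r+j+2}$. With probability $1-o(1)$, the component therefore has length $\Omega(N\sqrt N/r)=\Omega(N^{5/2}/k)$.

Given its length, its direction is uniform in $k'-1$ dimensions. So with probability $1-o(1)$, its distance from any fixed vector is at least half its length. ∎

### A.3 Proof of Theorem 1

Allow the learner $m$ products with $P_t$ per step. Since $P_t$ will be symmetric, $m=d$ suffices to evaluate (1). Let $k=n-2$, take $N,r,\nu,\mu$ as above, and put $J=\lfloor k/(8mN)\rfloor\le r$. Fix an orthonormal basis $U=[q_0,Q]$ of $\mathbf 1^\perp$ whose first vector $q_0$ has entries $\pm n^{-1/2}$.

**Construction.** Divide time into epochs of $4NJ=\Theta(n)$ steps. For each epoch, independently draw $(M,z_1,\dots,z_J)$ as in Lemma 1. Call the draw *good* if (4) holds and, for all $j$,
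$$\max_{s,s'}\big|(Q(M-\nu I)Q^\top)_{ss'}\big|\le C\sqrt{n\log n},\qquad\|z_j\|^2\le4N,\qquad\|Qz_j\|_\infty\le C\sqrt{N\log n/n}.$$
For a large constant $C$, a draw is good with probability $1-o(1)$. The first bound follows from Bernstein's inequality, since the rows of $Q$ have norm at most 1. The second follows from $\|z_j\|^2\sim\chi^2_k/\chi^2_{r+1}$. The third holds because $z_j$ has a uniform direction. Replace every draw that is not good by $(\nu I,0,\dots,0)$.

In the first half of an epoch, let $z^{(t)}=0$ and move $M^{(t)}$ linearly from the previous epoch's matrix to $M$. The first epoch starts from $\nu I$.

In the second half, keep $M^{(t)}=M$ and use $J$ blocks of $2N$ steps. At step $i=0,\dots,2N-1$ of block $j$, let $z^{(t)}=f_tz_j$, where $f_t=1-|i-N|/N$.

For small constants $\kappa,c_2>0$, put $\tau=\kappa\mu/(2\sqrt N)$ and $\beta=c_2\delta/\sqrt{n\log n}$. Define
$$P_t=\frac{\mathbf 1\mathbf 1^\top}n+\beta\,UK_tU^\top,\qquad K_t=\nu I+\begin{pmatrix}0&\tau z^{(t)\top}\\ \tau z^{(t)}&-M^{(t)}\end{pmatrix}.$$

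**Proof of (a).** The matrix $P_t$ is symmetric with row sums 1. The term involving $z^{(t)}$ contributes at most
$$2\tau n^{-1/2}\|Qz_j\|_\infty=O(\sqrt{\log n}/N^2)$$
to an entry of $UK_tU^\top$. So all entries of $UK_tU^\top$ are $O(\sqrt{n\log n})$.

In one step, an entry changes by $O(\sqrt{n\log n}/n)$ in the first half of an epoch and by $O(\sqrt{\log n}/N^3)$ in the second half. Both are $O(\sqrt{\log n/n})$. Since $\delta\le1/n$, for small $c_2$ the entries of $P_t$ lie in $[\frac1{2n},\frac3{2n}]$ and change by at most $\delta/(2n)$ per step. This proves (a).

**Proof of (b).** The largest eigenvalue of $K_t$ is at least $\nu$. Since $M^{(t)}\succeq\mu I$, interlacing shows that the next is at most $\nu-\mu$. Also, $\|P_t-\mathbf 1\mathbf 1^\top/n\|\le\frac12$ by (a). Hence
$$\lambda_2^{(t)}\ge\tfrac12,\qquad\lambda_3^{(t)}-\lambda_2^{(t)}\ge\beta\mu=\Omega\big(\delta n^{1/6}/\sqrt{\log n}\big).$$

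**Proof of (c).** Fix a time $t$ in block $j$ with $f_t\ge\frac12$, and condition on all earlier epochs. Suppose that the current draw is good. Let $\nu+\lambda$ be the largest eigenvalue of $K_t$, so that $\lambda\ge0$. The Fiedler vector is proportional to $q_0+Qx$, where
$$x=f_t\tau(M+\lambda I)^{-1}z_j,\qquad\lambda=f_t\tau z_j^\top x .$$
Since $\tau\|z_j\|\le\kappa\mu$, we get $\|x\|\le\kappa$ and $\lambda\le\kappa^2\mu$. Therefore
$$\|x-f_t\tau M^{-1}z_j\|=\lambda\|M^{-1}x\|\le\kappa^3.\tag{6}$$

An algorithm in Lemma 1 can simulate the learner up to time $t$, if it is shown $z_i$ at the start of block $i$. Each product with a transition matrix costs one product with $M$. There are at most $4NJm\le k/2$ products, and at most $2mN$ of them follow $z_j$. The simulation is exact on good draws, and we define it arbitrarily otherwise.

By Lemma 1, any estimate of $f_t\tau M^{-1}z_j$ made by the learner errs by at least $c_1\kappa$ with probability $1-o(1)$. The constant $c_1>0$ does not depend on $\kappa$. Choose $\kappa\le1$ with $\kappa^2\le c_1/2$. By (6), any estimate of $x$ errs by at least $c_1\kappa/2$ with probability $1-o(1)$.

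When $|\sin\varphi_t|$ is below a small constant, the estimate $Q^\top u_2^{(t)}/q_0^\top u_2^{(t)}$ is within $O(|\sin\varphi_t|)$ of $x$. So $\mathbb E\sin^2\varphi_t=\Omega(1)$.

Such times $t$ form at least a quarter of each epoch. An epoch is shorter than $n/2$, so complete epochs cover at least a third of $\mathcal I$. This proves the first inequality in (c). The second follows from (b) and (2). ∎

**Remark.** The difficulty does not come from hiding the policy. Over a finite horizon, give the MDP one action for each pair $(M,0)$ and $(M,Jz_j)$, with the transition matrix obtained by substituting that pair for $(M^{(t)},z^{(t)})$. These matrices are stochastic for small $c_2$, because $J\sqrt{\log n}/N^2=O(\sqrt{n\log n})$. A deterministic, publicly known policy sequence that mixes two actions at a time then produces the same $P_t$. Its total variation drift is $O(1/n)$, which is $O(\delta)$ when $n=\Theta(1/\delta)$.

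### A.4 Two Auxiliary Lemmas

In this subsection and the next, $w=\sqrt{\rho_{t-1}}$ is fixed. For a set of rows $S$, write $\rho(S)=\sum_{i\in S}w_i^2$, and let $X_S$ be the matrix $X$ with all other rows set to zero. Note that $\log n\le\ell$.

**Lemma 4.** *Let $R$ be a square matrix of dimension at most $n$, and let $\log n\le p=O(\ell)$. Put $R^{[p]}=RR^\top R\cdots$, with $p$ factors. Let $G$ have $k_0=C\ell$ columns and independent $\mathcal N(0,1/k_0)$ entries. Compute an approximation $Y$ of $R^{[p]}G$ column by column. Suppose that each use of a factor is replaced by a matrix that is independent of $G$ and within $\eta\|R\|$ of that factor, where $\eta\le1/(2p)$. Then w.h.p.:*

*(i) $\|G\|_F\le2\sqrt n$, and each row of $R^{[p]}G$ has between half and twice the norm of the same row of $R^{[p]}$;*

*(ii) $\|Y-R^{[p]}G\|_F\le\tilde O(\eta)\|R^{[p]}\|_F$.*

*Proof.* Part (i) is chi-squared concentration.

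For (ii), note that $\|R^{[p]}\|_F=\|R\|_{2p}^p$. Each perturbation has Schatten $2p$-norm at most $n^{1/(2p)}\eta\|R\|\le2\eta\|R\|_{2p}$. By Hölder's inequality, the product used for any one column differs from $R^{[p]}$ in Frobenius norm by at most
$$\big((1+2\eta)^p-1\big)\|R\|_{2p}^p\le4p\eta\|R\|_{2p}^p .$$
For a fixed matrix $X$ and a column $g$ of $G$, w.h.p. $\|Xg\|^2\le O(\ell)\|X\|_F^2/k_0$. Summing over the columns proves (ii). ∎

The next lemma removes rows until the remaining matrix is small. It also returns a direction in which the removed rows are large.

**Lemma 5.** *Let $E$ be supported on the rows $S$, with $\|E\|\le e^{O(\ell)}$. Suppose that products with $E$ and $E^\top$ are answered using matrices, fixed in advance, within $\xi=\tilde O(\delta)$ of them. Let $\varepsilon\ge\ell^C\delta$ for a large constant $C$. Then $\tilde O(1)$ products suffice to find, w.h.p., a set $T\subseteq S$ with $\|E_{S\setminus T}\|=\tilde O(\varepsilon)$ and a matrix $X$ supported on the rows $T$ with*
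$$\langle E,X\rangle\ge3\varepsilon\rho(T),\qquad\|X\|_*\le\rho(T),\qquad\sum_j\max_i(X_{ij}/w_i)^2\le\rho(T).\tag{7}$$

*Proof.* Put $p=\lceil\log n\rceil+2$ and $\bar\varepsilon=C'\sqrt\ell\,\varepsilon$, for a large constant $C'$. Start with $T=\emptyset$ and $X=0$, and repeat the following.

Let $R=E_{S\setminus T}$. With a fresh $G$, compute an approximation $V$ of $(R^\top)^{[p-1]}G$, and then an approximation $Y$ of $RV$ supported on $S\setminus T$. Stop if $\|Y\|_F\le\bar\varepsilon^{\,p}$.

Whenever $\|R\|\ge\varepsilon$, Lemma 4 applies with $\eta=\xi/\varepsilon$ and gives
$$\|Y\|_F\ge\tfrac14\|R\|_{2p}^p,\qquad\|V\|_F\le4\|R\|_{2p-2}^{p-1}\le8\|R\|_{2p}^{p-1}.\tag{8}$$
So we stop only when $\|R\|<2\bar\varepsilon$. If we do not stop, then $\bar\varepsilon^{\,p}<2\sqrt n(\|R\|+\xi)^p$, which gives $\|R\|\ge\bar\varepsilon/4\ge\varepsilon$. In this case (8) yields $\|Y\|_F\ge\bar\varepsilon\|V\|_F/128$.

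*Choosing rows.* The ratios $\|Y_i\|/(w_i\|Y\|_F)$ of the rows $Y_i$ are at most $\rho_{\min}^{-1/2}$. Rows with ratio at most $\frac12$ carry at most a quarter of $\|Y\|_F^2$. Hence some dyadic class
$$T'=\{i:\tau/2<\|Y_i\|/w_i\le\tau\}$$
carries a fraction $\Omega(1/\ell)$ of $\|Y\|_F^2$. Put
$$X'=\frac{\sqrt{\rho(T')}}{\tau\|V\|_F}\,Y_{T'}V^\top .$$
The last two bounds in (7) hold for $(T',X')$, because $\|Y_i\|\le\tau w_i$ on $T'$. For the first, use $\|Y-RV\|_F\le\xi\|V\|_F$ and $\|Y_{T'}\|_F\ge\tau\sqrt{\rho(T')}/2$ to get
$$\langle E,X'\rangle\ge\rho(T')\Big(\frac{\|Y_{T'}\|_F}{2\|V\|_F}-\xi\Big)\ge3\varepsilon\rho(T')$$
for large $C'$. Add $T'$ to $T$ and $X'$ to $X$. All three bounds in (7) are preserved, because the sets of rows are disjoint.

*Termination.* By Lemma 4 and (8), the rows $T'$ also carry a fraction $\Omega(1/\ell)$ of $\|R^{[p]}\|_F^2=\operatorname{tr}(RR^\top)^p$. Let $H\succeq0$ have a principal submatrix $H'$ on an index set $I$. Jensen's inequality, applied to the eigenvectors of $H'$, gives $\operatorname{tr}H'^p\le\sum_{i\in I}(H^p)_{ii}$.

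Taking $H=RR^\top$, we see that each repetition multiplies $\operatorname{tr}(RR^\top)^p$ by at most $1-\Omega(1/\ell)$. This trace starts at no more than $n\|E\|^{2p}$, and it is at least $\varepsilon^{2p}$ whenever we continue. So there are $O(\ell^3)$ repetitions. ∎

### A.5 Proof of Lemma 2

Let $B$ be the given model, with $A_t-B=Z+\Delta$, and write $[\cdot]$ for $[\cdot]_t$. The hypotheses imply $\varepsilon\ge\ell^{C_1}\delta$.

The procedure runs in stages. Each stage starts with a set $S$ of unfinished rows, initially all rows, and finishes at least half of $\rho(S)$. So there are $O(\ell)$ stages. Put $q=2+\log n$. A stage has $I=\lceil144qa^2/(\theta\varepsilon^2)\rceil$ rounds, and each round calls Lemma 5 once.

The whole procedure thus takes $\tilde O(a^2/(\theta\varepsilon^2))$ steps. For large $C_1$, this is at most $\theta a/\delta$. By (3), the total variation of $A_s$ in the norm $[\cdot]$ during the procedure is then at most $\theta a/\ell^2$, again for large $C_1$.

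**One stage.** Define
$$\|\Theta\|_\diamond^2=\sum_j\Big(\sum_i|\Theta_{ij}/w_i|^q\Big)^{2/q},\qquad\Phi=\tfrac12\|\cdot\|_\diamond^2,\qquad\eta=\frac\varepsilon{4q}.$$
The standard smoothness inequality for the squared $\ell_q$ norm, applied to each column, gives
$$\Phi(\Theta+X)\le\Phi(\Theta)+\langle\nabla\Phi(\Theta),X\rangle+(q-1)\Phi(X).\tag{9}$$
Every matrix $Z'$ supported on the rows $S$ satisfies
$$|\langle Z',\Theta\rangle|\le[Z']\sqrt{\rho(S)}\,\|\Theta\|_\diamond .\tag{10}$$
Indeed, the numbers $c_j=\sum_iw_i|Z'_{ij}|$ satisfy $c_j\le[Z']w_j$ and $\sum_jw_jc_j\le[Z']\rho(S)$. So $\sum_jc_j^2\le[Z']^2\rho(S)$, and (10) follows by Cauchy–Schwarz.

Start with $\Theta_1=0$. In round $s$, which begins at time $t_s$, put
$$H_s=\eta\nabla\Phi(\Theta_s),\qquad E_s=(A_{t_s}-B)_S-H_s .$$
A product with $E_s$ or $E_s^\top$ costs one query, and within the round its error is $\tilde O(\delta)$. Apply Lemma 5 to $E_s$, obtain $(T_s,X_s)$, and set $\Theta_{s+1}=\Theta_s+X_s$.

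Write $Z_s=(Z+A_{t_s}-A_t)_S$, so that $E_s=Z_s+\Delta_S-H_s$. By (7),
$$\langle\Delta_S,X_s\rangle\le\varepsilon\rho(T_s),\qquad\Phi(X_s)\le\tfrac12n^{2/q}\rho(T_s)\le4\rho(T_s).$$
Combining these with (9) and the first bound in (7) gives
$$\varepsilon\rho(T_s)+\eta\big(\Phi(\Theta_{s+1})-\Phi(\Theta_s)\big)\le\langle Z_s,\Theta_{s+1}-\Theta_s\rangle .$$
The matrices $Z_s$ have norm $[Z_s]\le2a$ and total variation at most $a$. Summation by parts and (10) therefore yield
$$\varepsilon\sum_{i\le s}\rho(T_i)+\frac\eta2\|\Theta_{s+1}\|_\diamond^2\le3a\sqrt{\rho(S)}\max_{i\le s+1}\|\Theta_i\|_\diamond .\tag{11}$$
Applying (11) at an index where the maximum is attained shows that $\max_i\|\Theta_i\|_\diamond\le6a\sqrt{\rho(S)}/\eta$. In particular, $\|H_{s+1}\|_F\le6a/\sqrt{\rho_{\min}}$. This verifies the norm hypothesis of Lemma 5 for the next round.

Substituting back into (11) gives
$$\sum_{s\le I}\rho(T_s)\le72qa^2\rho(S)/\varepsilon^2\le\theta I\rho(S)/2 .$$
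Let $S'$ be the set of rows in $S$ that belong to at most $\theta I$ of the sets $T_s$. By Markov's inequality, $\rho(S')\ge\rho(S)/2$. These rows are now finished.

**The new model.** On the rows $S'$, the new model is $B_{S'}+\frac1I\sum_s(H_s)_{S'\setminus T_s}$. Its error on these rows is
$$\frac1I\sum_s(E_s)_{S'\setminus T_s}+\frac1I\sum_s(Z+\Delta)_{S'\cap T_s}+\frac1I\sum_s(A_t-A_{t_s})_{S'\setminus T_s}.$$
Now sum over the $O(\ell)$ stages.

- The first terms have total spectral norm $\tilde O(\varepsilon)$, by Lemma 5.
- The second terms add up to $W(Z+\Delta)$, where $W$ is diagonal with entries in $[0,\theta]$. Here $[WZ]\le\theta a$ and $\|W\Delta\|\le\varepsilon$.
- The third terms have total norm $[\cdot]$ at most $O(\ell)\,\theta a/\ell^2\le\theta a$.

So the result is a $(2\theta a,\tilde O(\varepsilon))$-model at time $t$. If a high-probability event fails, we end the procedure when its time budget runs out. ∎

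### A.6 Proof of Lemma 3

We run threads $0,\dots,J$ in rotation, where $J=O(\log\log(1/\delta))$. Each thread receives one product in every $O(\ell)$ steps. We show that, after an initial delay, the latest output of thread $j$ is w.h.p. an $(a_j,\varepsilon_j)$-model at the current time.

Let $a_0=\min\{2,C\ell n\delta\}=O(\ell\delta n_\delta)$, for a large constant $C$. If $a_0=2$, thread 0 outputs the zero matrix. Otherwise it cycles through the coordinate vectors and stores the latest copy of each column. Every stored entry then has relative error $O(\ell n\delta)$. In both cases the output is an $(a_0,0)$-model.

Thread $j+1$ repeatedly applies Lemma 2, with a parameter $\theta_j$, to the latest output of thread $j$. Its most recent completed run began at most $2\theta_ja_j/\delta\le2/\delta$ steps ago. By Lemma 2 and (3), its output is an $(a_{j+1},\varepsilon_{j+1})$-model at the current time, where
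$$a_{j+1}=C_0\theta_ja_j,\qquad\varepsilon_{j+1}=\ell^{C_0}\varepsilon_j$$
for a constant $C_0\ge1$. Choose
$$\theta_j=\frac1{2C_0}\sqrt{a_j/a_0},\qquad\varepsilon_0^2=4C_0^2\ell^{C_1}\delta a_0,$$
and let $J$ be the first index with $a_J\le\varepsilon_J$. The hypotheses of Lemma 2 then hold for all $j<J$.

We have $a_{j+1}/a_0=\frac12(a_j/a_0)^{3/2}$ and $\varepsilon_0/a_0\ge\sqrt\delta$. So indeed $J=O(\log\log(1/\delta))$. The total initial delay is $O(1/\delta)+\sum_j2\theta_ja_j/\delta=O(1/\delta)$.

The current output of thread $J$ relies on the success of only one run of each thread. So w.h.p. its spectral error is at most
$$a_J+\varepsilon_J\le2\ell^{C_0J}\varepsilon_0\le\Lambda\delta\sqrt{n_\delta}.$$
Let $B_t$ be its symmetric part. ∎

### A.7 Proof of Theorem 2

Let $\varepsilon=\Lambda\delta\sqrt{n_\delta}$ be the bound in Lemma 3. For a large constant $C_2$, put
$$h_*=\ell^{C_2}\delta^{2/3}\varepsilon^{1/3}.$$
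By enlarging $\Lambda$, we may assume that $h_*\le\varepsilon$. The learner always outputs $u_i^{(t)}=D_{t-1}^{-1/2}v_i$ for some orthonormal vectors $v_i$, so its error is always $O(1)$. We may therefore also assume $\varepsilon\le\frac12$, since otherwise the theorem holds after replacing $\Lambda$ by a fixed power of it.

The steps not used by Lemma 3 go to repeated runs of an eigensolver. Each run lasts $\tilde O(\sqrt{\varepsilon/h_*})$ steps, where the hidden exponent does not depend on $C_2$. Let $A$ and $B$ be the values of $A_t$ and $B_t$ at the start of a run. Until the end of the following run, the current matrix stays within
$$\xi=\tilde O\big(\delta\sqrt{\varepsilon/h_*}\big)=\tilde O(\ell^{-3C_2/2})\,h_*$$
of $A$. So we can make $\xi/h_*$ smaller than any fixed negative power of $\ell$. In particular, a run lasts at most $1/\delta$ steps. Write $\lambda=\lambda_{\max}(A)$.

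**Step 1: resolvents.** Let $\sigma\ge\lambda$ and $h_*/2\le h\le2$, and put $R_h=(\sigma+h-A)^{-1}$. We claim that $\tilde O(\sqrt{\varepsilon/h_*})$ products apply to any vector a matrix that does not depend on the vector and is within $O(\xi/h^2)$ of $R_h$.

The known matrix $K=\sigma+h+2\varepsilon-B$ satisfies $R_h^{-1}+\varepsilon\preceq K\preceq R_h^{-1}+3\varepsilon$. Hence $S=K^{-1/2}R_h^{-1}K^{-1/2}$ has spectrum in $[\mu,1]$, where $\mu=h/(h+3\varepsilon)$. Products with $S$ have error at most $\xi'=\xi/(h+\varepsilon)\le\mu/8$.

With $\beta=1-\sqrt\mu/2$, run
$$x_{j+1}=(1+\beta^2-S_j)x_j-\beta^2x_{j-1}+y,\qquad x_0=x_{-1}=0,$$
where $S_j$ is the perturbed matrix used at iteration $j$. Let $U_j$ be the Chebyshev polynomial of the second kind, and put $\Gamma_j=\beta^jU_j\big((1+\beta^2-S)/(2\beta)\big)$. Then
$$x_j=\sum_{i<j}\Gamma_{j-1-i}\big(y-(S_i-S)x_i\big),\qquad\sum_{j\ge0}\Gamma_j=S^{-1},\qquad\|\Gamma_j\|\le(j+1)\beta^j .$$
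Since $\sum_j\|\Gamma_j\|\le4/\mu$, induction gives $\|x_j\|\le8\|y\|/\mu$. After $O(\ell/\sqrt\mu)$ iterations, it follows that $\|x_j-S^{-1}y\|=O(\xi'/\mu^2)\|y\|$. Multiplying by $K^{-1/2}$ before and after the iteration proves the claim.

**Step 2: locating the eigenvalue.** We maintain $\lambda\le\sigma\le\lambda+h$, starting from $h=2\varepsilon$ and $\sigma=\lambda_{\max}(B)+\varepsilon$. Thus $\|R_h\|=1/(\sigma+h-\lambda)\ge1/(2h)$.

Apply Lemma 4 to $R_h$, with $\eta=O(\xi/h)$ and with $p$ a large multiple of $\ell$. The result $Y$ satisfies
$$\tfrac14\|R_h\|^p\le\|Y\|_F\le3\sqrt n\,\|R_h\|^p .$$
So $\|Y\|_F^{1/p}$ gives $\|R_h\|$ to within one percent, and hence gives $\lambda$ to within $h/4$. Set $\sigma$ to this estimate plus $h/4$, and halve $h$. Repeat until $h\le h_*$, and then compute $Y$ once more.

Let $\Pi$ project onto the eigenvectors of $A$ with eigenvalue at least $\sigma-3h$. On the complement, $R_h$ has norm at most $\|R_h\|/2$. Lemma 4 therefore gives $\|\Pi Y\|_F\ge\|Y\|_F/2$.

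**Step 3: reducing the residual.** Put $h_j=2^jh$ for $j=1,\dots,m$, where $m=O(\ell)$ is chosen so that $h_m\in[1,2]$. The matrices $\Omega_j=h_jR_{h_j}$ commute, and
$$\|\Omega_j\|\le1,\qquad\|(\sigma-A)\Omega_j\|\le h_j .$$
Apply $\Omega_1,\dots,\Omega_m$ to $Y$ in this order, using Step 1. The result is
$$Y'=\Omega_m\cdots\Omega_1Y+\sum_{j=1}^m\Omega_m\cdots\Omega_{j+1}\Delta_j,\qquad\|\Delta_j\|_F=O(\xi/h_j)\|Y\|_F .$$
On the range of $\Pi$, the product $\Omega_m\cdots\Omega_1$ is at least $\prod_j(1+3\cdot2^{-j})^{-1}\ge e^{-3}$. So $\|Y'\|_F$ is at least a constant multiple of $\|Y\|_F$.

For $j<m$, the error $\Delta_j$ is followed by $\Omega_{j+1}$. For $j=m$, we have $\|\sigma-A\|=O(h_m)$. Hence
$$\|(\sigma-A)Y'\|_F\le\big(2h+O(m\xi)\big)\|Y\|_F=O(h_*)\|Y'\|_F .$$
Some column of $Y'$, normalized to a unit vector $v$, thus has $\|(\sigma-A)v\|=O(h_*)$. One more product per column measures this quantity to within $\xi$. We keep the best column, and it satisfies $\|(A-\lambda)v\|=O(h_*)$.

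**Step 4: all $d$ features.** For $i=1,\dots,d$, apply Steps 1–3 to the compressions of $A$ and $B$ to $\{v_1,\dots,v_{i-1}\}^\perp$. Call the output $v_i$, and let $\vartheta_i$ be the largest eigenvalue of this compression of $A$.

For $j<i$, the vector $v_i$ lies in the $j$th subspace. So $\langle v_j,Av_i\rangle=\langle(A-\vartheta_j)v_j,v_i\rangle=O(h_*)$. It follows that $\|(A-\vartheta_i)v_i\|=O(h_*)$.

Let $\alpha_1\ge\alpha_2\ge\cdots$ be the eigenvalues of $A$. Interlacing gives $\vartheta_i\ge\alpha_i$. Ky Fan's inequality gives
$$\sum_{i\le d}\vartheta_i\le\sum_{i\le d}v_i^\top Av_i+O(h_*)\le\sum_{i\le d}\alpha_i+O(h_*).$$
Therefore $|\vartheta_i-\alpha_i|=O(h_*)$, and $\|(A-\alpha_i)v_i\|=O(h_*)$ for each $i$.

**Step 5: the output.** At time $t$, the learner outputs $u_i^{(t)}=D_{t-1}^{-1/2}v_i$, using the latest completed run. Let
$$\bar A_t=D_t^{-1/2}F_tD_t^{-1/2}=I-D_t^{1/2}L_tD_t^{-1/2}.$$
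Assumption 3 gives $\|\bar A_t-A\|\le\xi+O(\delta)=O(h_*)$ and $\|D_t^{1/2}u_i^{(t)}-v_i\|=O(\delta)$. By Weyl's inequality, $|1-\lambda_i^{(t)}-\alpha_i|=O(h_*)$.

So $\mathcal E_t(u^{(t)})=O(h_*^2)$, unless one of the high-probability events behind this output fails. There are $e^{O(\ell)}$ such events, whatever the value of $t$, so we can make the total failure probability at most $\delta^2$. Since the error is always $O(1)$,
$$\mathbb E\,\mathcal E_t(u^{(t)})=O(h_*^2)=\tilde O\big(\delta^{4/3}\varepsilon^{2/3}\big)\le\Lambda\,\delta^2n_\delta^{1/3}.\qquad∎$$
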